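\documentclass[english]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsthm,amsmath,amssymb,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Ca}{\mathfrak C^\alpha}
\newcommand{\Hs}{\mathcal H}
\newcommand{\dist}{\mathcal W_2\bigl(\mathcal L(X(t)),\Pi\bigr)}
\DeclareMathOperator{\tr}{Tr}
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{A short proof of convergence for the preconditioned Langevin sampling of harmonic path integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lu, Lu and Zhou that, for a quadratic potential, the continuum limit of the preconditioned mass-modified Langevin dynamics converges exponentially in Wasserstein distance, with a constant independent of the friction. The proof consists of one coupling and one energy inequality. It needs no mode expansion and no formula for the propagator, and it treats all frictions at once. The constant is explicit, and the same argument shows that the true exponential rate is twice the one originally stated.
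\end{abstract}

\section{Introduction}

Path integral molecular dynamics computes quantum thermal averages by sampling a classical ring polymer. Accuracy calls for many beads, and the springs between the beads then make the sampling dynamics stiff. Lu, Lu and Zhou \cite{LLZ} removed this stiffness by a preconditioned mass-modified Langevin dynamics, which has a limit on the space of loops. For the potential $V(q)=\frac\alpha2|q|^2$ the limit is
\begin{equation}\label{eq:spde}
\ud\mathfrak q=\mathfrak v\ud t,\qquad
\ud\mathfrak v=-\mathfrak q\ud t-\gamma\mathfrak v\ud t+\sqrt{2\gamma\Ca}\ud w .
\end{equation}
Here $\gamma>0$ is the friction, $\ud w$ is space-time white noise, and $\Ca=(-\partial_{\tau\tau}+\alpha)^{-1}$, with $\alpha>0$, acts on loops in $\R^d$ whose period is the inverse temperature $\beta$. The equilibrium is $\Pi=N(0,\Ca)\times N(0,\Ca)$.

The main theorem of that paper \cite[Theorem 3.1]{LLZ} concerns the law $\mathcal L(X(t))$ of the solution $X=(\mathfrak q,\mathfrak v)^T$ with $X(0)=0$. It states that
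\begin{equation}\label{eq:LLZ}
\dist\le Ce^{-\theta(t)},\qquad
\theta(t)=\begin{cases}
\frac\gamma2\,t, & 0<\gamma<2,\\[2pt]
t-\ln t, & \gamma=2,\\[2pt]
\frac{\gamma-\sqrt{\gamma^2-4}}{2}\,t, & \gamma>2,
\end{cases}
\end{equation}
with $C$ independent of both $t$ and $\gamma$. The middle case must be read for $t$ bounded away from zero, say $t\ge1$: as $t\to0$, the bound $Cte^{-t}$ vanishes and the distance does not.

The proof in \cite{LLZ} expands the solution in Fourier modes, diagonalizes the drift, and computes the variances from trigonometric integrals. This is written out for $\gamma<2$, and two similar calculations are needed for $\gamma=2$ and $\gamma>2$. The constant so obtained blows up as $\gamma\to2$. Also, position and velocity are compared with equilibrium separately, although they are correlated.

Other approaches come from the study of finite dimensional Ornstein--Uhlenbeck processes. The shortest is the synchronous coupling, which bounds the distance by the norm of the propagator, see e.g., \cite{BH,DRD}. That norm is known exactly, through a separate formula in each damping regime; see \cite{GM} and \cite[Theorems 3.4 and 3.5]{ASS}. This route gives \eqref{eq:LLZ} for each fixed $\gamma$, but it cannot give a constant independent of $\gamma$ (Section~\ref{sec:rate}). The work closest to ours is that of Barrera and H\"ogele \cite{BH}. They bound the distance through square roots of covariances (Corollary 2.18 there), observe the doubled rate from a zero initial condition when the drift is a normal matrix (Theorem 2.6 and Remark 2.7), and treat the damped oscillator by a long explicit calculation (Example 3.4). For non-quadratic potentials, dimension-free rates are proved in \cite{YZ} for an entropy functional at $\gamma=1$, and in \cite{BE} for preconditioned Hamiltonian Monte Carlo. We know of no earlier proof of \eqref{eq:LLZ} that yields a uniform constant.

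In this note we prove \eqref{eq:LLZ}, including the uniformity, in two steps. A coupling at the fixed time $t$ bounds the distance by the \emph{square} of the norm of the propagator. We can then afford to lose half of the decay rate of the propagator, so that a crude energy inequality suffices and critical damping plays no special role. Both tools are classical. Coupling Gaussian measures by a linear map goes back at least to \cite{DL,GS}. The energy comes from the textbook substitution $y=e^{\kappa t}x$ in the damped oscillator, and is an instance of the modified norms used in hypocoercivity, see e.g., \cite{AE}. Our contribution is their combination.

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:proof} contains the theorem and its entire proof, and Section~\ref{sec:rate} comments on the rate. Finitely many beads are treated in Appendix~\ref{app:cov}.

\section{The preconditioned dynamics in the continuum limit}\label{sec:setting}

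Let $\Hs=L^2([0,\beta];\R^d)$, and let $|\cdot|$ be the Hilbert norm of $\Hs\times\Hs$. The distance $\mathcal W_2$ between two laws is the infimum of $(\E|Y-Y'|^2)^{1/2}$ over all pairs $(Y,Y')$ with these marginals. The operator $\Ca$ has finite trace (Appendix~\ref{app:cov}), and for $Z\sim\Pi$ we put
\[
M=(\E|Z|^2)^{1/2}=(2\tr\Ca)^{1/2}.
\]
This number depends only on $\alpha$, $\beta$ and $d$.

A real $2\times2$ matrix $B$ acts on $\Hs\times\Hs$ by forming linear combinations of the two components, and $|BZ|\le\|B\|\,|Z|$, where $\|B\|$ is the spectral norm. For a positive semi-definite $2\times2$ matrix $S$, let $N_S$ denote the centered Gaussian law on $\Hs\times\Hs$ with covariance blocks $S_{ij}\Ca$. Thus $\Pi=N_I$, and $BZ\sim N_{BB^T}$.

Let $W=\sqrt{\Ca}\,w$, a Wiener process in $\Hs$ with covariance $\Ca$. By variation of constants, the solution of \eqref{eq:spde} with $X(0)=0$ is
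\begin{equation}\label{eq:sol}
X(t)=\sqrt{2\gamma}\int_0^t e^{(t-s)A}e_2\ud W(s),\qquad
A=\begin{pmatrix}0&1\\-1&-\gamma\end{pmatrix},\quad
e_2=\begin{pmatrix}0\\1\end{pmatrix}.
\end{equation}
From stochastic calculus we need only the law of a Wiener integral \cite[Chapter 4]{DPZ}: for a continuous deterministic $g:[0,t]\to\R^2$,
\begin{equation}\label{eq:ito}
\int_0^t g(s)\ud W(s)\sim N_S,\qquad S=\int_0^t g(s)g(s)^T\ud s .
\end{equation}

Finally, let $z_1,z_2$ be the roots of $p(z)=z^2-\gamma z+1$, and set
\[
\rho=\min(\operatorname{Re}z_1,\operatorname{Re}z_2)>0 .
\]
We have $z_1z_2=1$ and $2\rho\le z_1+z_2=\gamma$. In \eqref{eq:LLZ}, $\theta(t)=\rho t$ for $\gamma\ne2$, and $\theta(t)=\rho t-\ln t$ for $\gamma=2$.

\section{Convergence to equilibrium}

\subsection{Convergence with a constant independent of the friction}\label{sec:proof}

The following estimate covers the three cases of \eqref{eq:LLZ} together.

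\begin{theorem}\label{thm:main}
Let $X$ solve \eqref{eq:spde} with $X(0)=0$. For all $\gamma>0$, $t\ge0$ and $0<\varepsilon\le1$,
\begin{equation}\label{eq:main}
\dist\le\frac{4M}{\varepsilon^2}\,e^{-2(1-\varepsilon)\rho t}.
\end{equation}
In particular, $\varepsilon=\frac12$ gives $\dist\le16Me^{-\rho t}$. Hence \eqref{eq:LLZ} holds with $C=16M$, for all $t\ge0$ if $\gamma\ne2$ and for all $t\ge1$ if $\gamma=2$.
\end{theorem}

\begin{proof}
\emph{The coupling.} Since $A+A^T=-2\gamma e_2e_2^T$, formulas \eqref{eq:sol} and \eqref{eq:ito} give $X(t)\sim N_\Sigma$ with
\[
\Sigma=2\gamma\int_0^t e^{sA}e_2e_2^Te^{sA^T}\ud s
=-\int_0^t\frac{\ud}{\ud s}\bigl(e^{sA}e^{sA^T}\bigr)\ud s
=I-e^{tA}e^{tA^T}.
\]
In particular $0\le\Sigma\le I$. If $Z\sim\Pi$, then $\Sigma^{1/2}Z$ has the law of $X(t)$. Each eigenvalue $\sigma$ of $\Sigma$ satisfies $0\le1-\sqrt\sigma\le1-\sigma$, and so
\begin{equation}\label{eq:square}
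\dist\le\bigl(\E|Z-\Sigma^{1/2}Z|^2\bigr)^{1/2}
\le M\|I-\Sigma^{1/2}\|\le M\|I-\Sigma\|=M\|e^{tA}\|^2 .
\end{equation}

\emph{The energy.} Put $\kappa=(1-\varepsilon)\rho$. As $p(0)=1$ and $p$ has no zero in $[0,\kappa]$, we have $p(\kappa)>0$. From $z_1z_2=1$ and $|z_i|\ge\rho$ we then get
\[
p(\kappa)=|1-\kappa/z_1|\,|1-\kappa/z_2|\ge\varepsilon^2 .
\]
The matrix $e^{tA}$ propagates $u=(x,\dot x)^T\in\R^2$ along $\ddot x+\gamma\dot x+x=0$. The function $y=e^{\kappa t}x$ solves
\[
\ddot y+(\gamma-2\kappa)\dot y+p(\kappa)y=0,
\]
so its energy $\dot y^2+p(\kappa)y^2$ has derivative $-2(\gamma-2\kappa)\dot y^2\le0$. This energy equals $e^{2\kappa t}Q(u)$, where
\[
Q(u)=(\dot x+\kappa x)^2+p(\kappa)x^2 .
\]
The positive quadratic form $Q$ has trace $2-\kappa(\gamma-2\kappa)\le2$ and determinant $p(\kappa)\ge\varepsilon^2$, so its eigenvalues lie in $[\varepsilon^2/2,\,2]$. Therefore
\[
\tfrac{\varepsilon^2}{2}|u(t)|^2\le Q(u(t))\le e^{-2\kappa t}Q(u(0))\le2e^{-2\kappa t}|u(0)|^2 .
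\]
That is, $\|e^{tA}\|^2\le4\varepsilon^{-2}e^{-2\kappa t}$, and \eqref{eq:main} follows from \eqref{eq:square}.
\end{proof}

\subsection{The exact rate and comparison with the synchronous coupling}\label{sec:rate}

The bound \eqref{eq:square} loses at most a factor of $4$. Indeed, $\E|X(t)|^2=\tr\Sigma\,\tr\Ca=M^2(1-r)$, where $r=\frac12\tr(e^{tA}e^{tA^T})\ge\frac12\|e^{tA}\|^2$. The triangle inequality in $L^2$, applied to any coupling, gives
\[
\dist\ge M\bigl(1-\sqrt{1-r}\bigr)\ge\tfrac12Mr\ge\tfrac14M\|e^{tA}\|^2 .
\]
Letting $t\to0$ confirms that small times must be excluded from the middle case of \eqref{eq:LLZ}. Next, the eigenvalues of $A$ are $-z_1$ and $-z_2$, so $\|e^{tA}\|\ge e^{-\rho t}$. Taking $\varepsilon=1/(1+\rho t)$ in \eqref{eq:main}, we obtain for all $\gamma>0$ and $t\ge0$
\[
\tfrac14Me^{-2\rho t}\le\dist\le4e^2M(1+\rho t)^2e^{-2\rho t}.
\]
The exact exponential rate from the zero initial condition is thus $2\rho$.

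We can also see why the square in \eqref{eq:square} matters. The synchronous coupling drives a second solution, started from an independent $Z\sim\Pi$, by the same noise. The two solutions differ by $e^{tA}Z$, so the cost of this coupling is $M\sqrt r\ge M\|e^{tA}\|/\sqrt2$. To deduce \eqref{eq:LLZ} from it, one would need $\|e^{tA}\|\le C'e^{-\rho t}$ with a single $C'$ for all $\gamma\ne2$. By continuity this would hold at $\gamma=2$ as well. But there $\rho=1$ and $(e^{tA})_{12}=te^{-t}$, a contradiction.

\section{Conclusion}

In the harmonic case with zero initial condition, the distance of the preconditioned mass-modified Langevin dynamics from equilibrium equals $M\|e^{tA}\|^2$ up to a factor of $4$. The convergence theorem of \cite{LLZ}, with its uniformity in the friction, therefore follows from the decay of energy for one scalar damped oscillator.

\appendix

\section{The trace of the covariance and finitely many beads}\label{app:cov}

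The eigenvalues of $\Ca$ are $(\alpha+\omega_k^2)^{-1}$ with $\omega_k=2\pi k/\beta$, each $k\in\mathbb Z$ being counted $d$ times. Since $|\omega_k|\ge4|k|/\beta$,
\begin{equation}\label{eq:M}
M^2=2\tr\Ca\le2d\Bigl(\frac1\alpha+\frac{\pi^2\beta^2}{48}\Bigr).
\end{equation}

The proof of Theorem~\ref{thm:main} applies to any trace-class covariance on a separable Hilbert space. The harmonic $N$-bead dynamics of \cite{LLZ} is \eqref{eq:spde} on $\Hs=\R^{dN}$, with the Euclidean inner product multiplied by $\beta/N$, and with $\partial_{\tau\tau}$ replaced by the periodic second difference of step $\beta/N$. Its frequencies are $\omega_k=\frac{2N}{\beta}\sin\frac{\pi k}{N}$ for $-N/2<k\le N/2$, and again $|\omega_k|\ge4|k|/\beta$. Hence \eqref{eq:main} and \eqref{eq:M} hold for every $N$, and the convergence is uniform in the number of beads.

\end{document}
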